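# Graph-Regularized Low-Rank Factorization without Normalization

Claude

*Autonomous unpublished manuscript*

**Abstract**—A low-rank factorization $A\approx UY$ with the graph penalty $\lambda\,\mathrm{tr}(YLY^T)$ generally has no optimal solution unless a factor is normalized. This paper determines what alternating minimization computes on this ill-posed model. For factors of arbitrary sign, a connected graph, generic data, and almost every initial guess, the product $U_kY_k$ tends to the truncated SVD of $A$, which ignores the graph. The embedding $Y_k$ retains the graph. The pairwise distances between the columns of $\sqrt{\lambda k}\,Y_k$ converge to a metric that depends on neither $\lambda$ nor the initial guess. This metric is given by the unique positive definite solution of a quadratic matrix equation, and its square is comparable to effective resistance restricted to the principal subspace. The rescaled embedding itself rotates forever, through angles proportional to $\log k$, unless two explicit matrices commute. For nonnegative factors we obtain exact asymptotics, covering the standard multiplicative updates, when the normalized iterates accumulate at a nondegenerate NMF solution whose rows have positive graph energy.

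**Index Terms**—Matrix factorization, graph regularization, alternating least squares, effective resistance, implicit regularization

## 1 Introduction

Low-rank factorization is often used to embed data. A matrix $A\in\mathbb R^{m\times n}$ of $n$ samples is approximated by $UY$ with $U\in\mathbb R^{m\times r}$ and $Y\in\mathbb R^{r\times n}$, and the columns of $Y$ are passed to a clustering method. When a similarity graph with Laplacian $L=D-W$ is available, it is common to minimize

$$f(U,Y)=\|A-UY\|^2+\lambda\,\mathrm{tr}(YLY^T),\qquad \lambda>0, \tag{1}$$

where $\|\cdot\|$ is the Frobenius norm. With $U,Y\ge0$, this is the graph-regularized nonnegative matrix factorization (GNMF) of Cai et al. [2].

The model is ill-posed, because passing to $(U/t,tY)$ keeps the fit and multiplies the penalty by $t^2$. Gu, Ding, and Han [5] called this the scale transfer problem. Zhang and Zhao [15] showed that an optimal solution would have to solve the unregularized problem with zero penalty. They remarked that the iterates $Y_k$ may vanish while $U_k$ blows up. Cohen and Leplat [3] proved nonattainment for a general class of scale-invariant models with an unpenalized factor.

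These works respond by changing the model. One may constrain $Y$ [5], penalize both factors [3], [12], or impose $U^TU=I$, which gives the closed-form manifold regularized factorization of [15]. Convergence theorems for regularized factorizations, such as those of [6] and [16], describe stationary points. They do not describe a sequence that leaves every bounded set. The closest dynamical result we know is the analysis in [3] of slow scale adjustment in a scalar problem with both factors penalized.

The goal of this paper is to find out what the unrepaired model computes. The question matters because $K$-means ignores the size and orientation of an embedding. A sequence $Y_k\to0$ can therefore have a useful limiting shape, much as diverging logistic regression iterates have a useful limiting direction [14].

We mainly study factors of arbitrary sign, that is, the model of [15] without its orthonormality constraint, and the iteration

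$$Y_k\in\arg\min_Y f(U_k,Y),\qquad U_{k+1}\in\arg\min_U f(U,Y_k). \tag{2}$$

Let $r<\operatorname{rank}A$. Let $A_r=Q\Sigma V^T$ be the truncated SVD, with $\Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_r)$, and put $C=V^TLV$. For a connected graph, almost every $A$, and almost every $U_0$, we prove the following.

- The product forgets the graph: $U_kY_k=A_r+O(1/k)$.
- The embedding remembers it: $\lambda k\,Y_k^TY_k\to VGV^T$, where $G$ is the unique positive definite solution of
$$C\,G\Sigma^{-2}G+G\Sigma^{-2}G\,C=G. \tag{3}$$
- The limit is of resistance type: $\sigma_r^2C^{-1}\preceq2G\preceq\sigma_1^2C^{-1}$.
- The sequence $\sqrt k\,Y_k$ converges if and only if $C\Sigma=\Sigma C$. Otherwise it keeps rotating.

Resistance distances [4] and graph embeddings inside a principal subspace [7] are established tools. Here such an embedding arises from the iteration without having been asked for. For GNMF itself we prove a counterpart under a nondegeneracy assumption on an accumulation point.

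Section 2 studies (3). Section 3 derives the asymptotics of (2) near the infimum, and Section 4 shows that almost every run gets there. Section 5 treats nonnegative factors. Examples and conclusions follow.

## 2 The Limiting Metric

In Sections 2–4, $L$ may be any symmetric positive semidefinite matrix. In this section we assume $C\succ0$.

For positive definite $M$ and $N$, the geometric mean $M\#N$ is the unique positive definite solution $G$ of $GM^{-1}G=N$. It is continuous and monotone in both arguments, and $M\#(tN)=\sqrt t\,(M\#N)$ [1, Ch. 4]. The solution of $CN+NC=G$ is

$$N(G)=\int_0^\infty e^{-tC}Ge^{-tC}\,dt,$$

which is linear and monotone in $G$. Hence (3) says that $G$ is a fixed point of the monotone map $\mathcal T(G)=\Sigma^2\#N(G)$, and a standard order argument applies.

The matrix $G_\sigma=\frac12\sigma^2C^{-1}$ has $N(G_\sigma)=\frac14\sigma^2C^{-2}$, so $(\sigma^2I)\#N(G_\sigma)=G_\sigma$. Monotonicity in the first argument gives

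$$\mathcal T(G_{\sigma_r})\succeq G_{\sigma_r},\qquad \mathcal T(G_{\sigma_1})\preceq G_{\sigma_1}.$$

Thus the iterates $\mathcal T^j(G_{\sigma_r})$ increase, stay below $G_{\sigma_1}$, and converge to a fixed point.

If $G$ and $G'$ are positive definite fixed points and $G\preceq tG'$, applying $\mathcal T$ gives $G\preceq\sqrt t\,G'$. Repeating this yields $G\preceq G'$, and by symmetry $G=G'$.

Now let $N=G\Sigma^{-2}G$, with eigenvalues $\nu_i$. In an orthonormal eigenbasis of $N$, (3) reads $C_{ij}=G_{ij}/(\nu_i+\nu_j)$. So $G$ and $\Sigma$ determine $C$. Since $\Sigma^2=GN^{-1}G$,

$$\mathrm{tr}(CG)=\sum_{i,j}\frac{G_{ij}^2}{\nu_i+\nu_j}\le\frac14\sum_{i,j}G_{ij}^2\Big(\frac1{\nu_i}+\frac1{\nu_j}\Big)=\frac12\,\mathrm{tr}\,\Sigma^2 .$$

Equality forces $G$ to commute with $N$, and then $C=\frac12N^{-1}G$ commutes with $\Sigma^2$, hence with $\Sigma$. Conversely, if $C\Sigma=\Sigma C$, then $\frac12\Sigma^2C^{-1}$ solves (3) and gives equality. This establishes our first theorem.

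**Theorem 1.** *If $C\succ0$, then (3) has a unique positive definite solution $G$, and*

$$\tfrac12\sigma_r^2\,C^{-1}\preceq G\preceq\tfrac12\sigma_1^2\,C^{-1}.$$

*The matrices $G$ and $\Sigma$ determine $C$. Moreover, $\mathrm{tr}(CG)\le\frac12\|A_r\|^2$, with equality if and only if $C\Sigma=\Sigma C$, in which case $G=\frac12\Sigma^2C^{-1}$.*

To interpret the bounds, let $b_i$ be the $i$th column of $V^T$, and put $d_{ij}^2=(b_i-b_j)^TG(b_i-b_j)$. Define

$$\mathrm{res}(i,j)=\max_{0\ne y\in\mathrm{range}(V)}\frac{(y_i-y_j)^2}{y^TLy}=(b_i-b_j)^TC^{-1}(b_i-b_j).$$

This is the variational formula for effective resistance, with the potentials confined to the principal subspace. Theorem 1 gives

$$\tfrac12\sigma_r^2\,\mathrm{res}(i,j)\le d_{ij}^2\le\tfrac12\sigma_1^2\,\mathrm{res}(i,j). \tag{4}$$

## 3 Asymptotics of the Alternating Iteration

The substitution $(U,Y)\to(U/\sqrt\lambda,\sqrt\lambda\,Y)$ reduces (1) and (2) to the case $\lambda=1$. We use this value in the derivations of Sections 3 and 4. When the factors have rank $r$, (2) reads

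$$U_k^TU_kY_k+Y_kL=U_k^TA,\qquad U_{k+1}=AY_k^\dagger, \tag{5}$$

where $\dagger$ denotes the pseudoinverse. We write

$$X_k=U_kY_k,\quad \tilde X_k=U_{k+1}Y_k,\quad R_k=\mathrm{tr}(Y_kLY_k^T),\quad f_k=f(U_k,Y_k).$$

The infimum of $f$ is $f_*=\|A-A_r\|^2$.

### 3.1 The Penalty Vanishes

The matrix $\tilde X_k$ is obtained by projecting the rows of $A$ onto the row space of $Y_k$. Exact minimization of a quadratic gives

$$f_k-f(U_{k+1},Y_k)=\|\tilde X_k-X_k\|^2,\qquad f(U_{k+1},Y_k)-f_{k+1}\ge\|X_{k+1}-\tilde X_k\|^2 .$$

We also have $f(U_{k+1},tY_k)=\|A\|^2-2t\|\tilde X_k\|^2+t^2(\|\tilde X_k\|^2+R_k)$. Minimizing over $t$ shows that

$$f(U_{k+1},Y_k)-f_{k+1}\ge \frac{R_k^2}{\|A\|^2+f_0}.$$

The decreases are summable, so every run satisfies

$$R_k\to0,\qquad \tilde X_k-X_k\to0,\qquad X_{k+1}-X_k\to0. \tag{6}$$

### 3.2 Coordinates at Infinity

We next choose coordinates in which an infinitely large $U$ becomes an ordinary fixed point. Select any $r$ positive singular values of $A$. In singular vector bases,

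$$A=\begin{bmatrix}\Sigma_1&0\\0&\Sigma_2\end{bmatrix},\qquad L=\begin{bmatrix}L_{11}&L_{12}\\L_{21}&L_{22}\end{bmatrix},$$

where $\Sigma_1$ contains the selected values. Put $B=\Sigma_1L_{11}\Sigma_1^{-1}$. If the top block $M$ of $U$ is invertible, write

$$U=\begin{bmatrix}I\\F\end{bmatrix}M,\qquad S=(MM^T)^{-1},\qquad \hat Y=MY .$$

The first equation of (5) becomes

$$(I+F^TF)\hat Y+S\hat YL=[\Sigma_1,\ F^T\Sigma_2].$$

Its solution is analytic in $(F,S)$ near $(0,0)$, where we now allow any symmetric $S$. With $\epsilon=\|F\|+\|S\|$,

$$\hat Y=[(I-SB)\Sigma_1,\ \ F^T\Sigma_2-S\Sigma_1L_{12}]+O(\epsilon^2). \tag{7}$$

The next iterate is $U_+=A\hat Y^\dagger M$. If $\hat Y=[\hat Y_1,\hat Y_2]$, the two blocks of $\hat Y^\dagger$ are $\hat Y_1^{-1}$ and $\hat Y_2^T\Sigma_1^{-2}$, up to $O(\epsilon^2)$. Let $T$ be the top block of $A\hat Y^\dagger$. Then $M_+=TM$ and

$$\begin{aligned}
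T&=I+SB+O(\epsilon^2),\\
F_+&=\Sigma_2(\Sigma_2^TF-L_{21}\Sigma_1S)\Sigma_1^{-2}+O(\epsilon^2),\\
S_+&=T^{-T}ST^{-1}=S-B^TS^2-S^2B+O(\epsilon^2\|S\|).
\end{aligned} \tag{8}$$

So (5) induces an analytic map $(F,S)\mapsto(F_+,S_+)$ that fixes the origin. The variable $F$ follows a perturbed subspace iteration, the mechanism used in [15] for the normalized model. The variable $S$ is neutral to first order and carries the shape of the embedding.

### 3.3 Convergence of the Shape

Assume $\sigma_r>\sigma_{r+1}$ and $C\succ0$. Take $\Sigma_1=\Sigma$, so that $L_{11}=C$. Suppose that $f_j<f_*+\delta$ for some $j$, where $\delta>0$ is small.

The best rank-$r$ approximation is unique, so $X_k$ stays close to $A_r$ for $k\ge j$. Hence the factors have rank $r$, $F_k$ is small, and $\hat Y_k$, the top block of $X_k$, is close to $[\Sigma,0]$. It follows that

$$R_k=\mathrm{tr}(S_k\hat Y_kL\hat Y_k^T)\ge c\,\mathrm{tr}\,S_k$$

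for some $c>0$, and $S_k\to0$ by (6). For small $\delta$ and large $k$, (8) gives

$$\|F_{k+1}\|\le\gamma\|F_k\|+O(\|S_k\|),\qquad\gamma<1 .$$

Therefore $F_k\to0$. Since $\|S_{k+1}\|/\|S_k\|\to1$, the same inequality shows that $\|F_k\|=O(\|S_k\|)$. Thus $\epsilon=O(\|S_k\|)$ in (7) and (8).

Put $Z=\Sigma^{-1}G\Sigma^{-1}$, $H=Z^{-1}$, and $\tau=\mathrm{tr}\,H$. Equation (3) is equivalent to each of

$$B^TZ^2+Z^2B=Z,\qquad BH^2+H^2B^T=H^3. \tag{9}$$

Multiplying the first by $Z^{-2}$ and taking traces gives $\tau=2\,\mathrm{tr}\,B$. We show that $kS_k\to Z$ by estimating two traces.

The first is $t_k=\mathrm{tr}(H^2S_k)$, which is comparable to $\|S_k\|$. By (8), (9), and the Cauchy–Schwarz inequality $t_k^2\le\tau\,\mathrm{tr}(H^3S_k^2)$,

$$t_{k+1}=t_k-\mathrm{tr}(H^3S_k^2)+O(t_k^3)\le t_k-t_k^2/\tau+O(t_k^3).$$

Hence $1/t_{k+1}\ge1/t_k+1/\tau-O(t_k)$. This gives first $t_k=O(1/k)$ and then, on summing,

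$$kt_k\le\tau+O(k^{-1}\log k). \tag{10}$$

The second is $h_k=\mathrm{tr}\,S_k^{-1}$. We have $S_{k+1}^{-1}=TS_k^{-1}T^T$ with $T=I+S_kB+O(k^{-2})$, and $\mathrm{tr}(S_kBS_k^{-1})=\mathrm{tr}\,B$. Therefore

$$h_{k+1}=(1+O(k^{-2}))\,h_k+\tau .$$

This gives first $h_k=O(k)$ and then

$$h_k/k=\tau+O(k^{-1}\log k). \tag{11}$$

By (10) and (11), both $Z_k=kS_k$ and $Z_k^{-1}$ are bounded, and

$$\|(H-Z_k^{-1})Z_k^{1/2}\|^2=kt_k-2\tau+h_k/k\le O(k^{-1}\log k).$$

Consequently,

$$kS_k=Z+O\big(\sqrt{k^{-1}\log k}\big). \tag{12}$$

By (7), $\hat Y_k=[\Sigma,0]+O(1/k)$ and $X_k=A_r+O(1/k)$. Since $Y_k^TY_k=\hat Y_k^TS_k\hat Y_k$, we obtain $kY_k^TY_k\to VGV^T$ at the rate in (12), and $kR_k\to\mathrm{tr}(CG)$. The lower right block of $X_k$ is $O(k^{-2})$, so $\|A-X_k\|^2=f_*+O(k^{-2})$.

### 3.4 Rotation of the Factors

It remains to follow the orientation of $Y_k$. By (9), the matrix

$$\Omega=Z^{3/2}BZ^{-1/2}-\tfrac12I,\qquad B=\Sigma C\Sigma^{-1},$$

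is skew-symmetric. So $k^\Omega=\exp(\Omega\log k)$ is orthogonal. Let $\Theta_k=k^{-1/2}Z^{1/2}M_k$. By (8) and (12),

$$\Theta_k\Theta_k^T\to I,\qquad \Theta_{k+1}=\big(I+\Omega/k+O(k^{-5/4})\big)\Theta_k .$$

The increments of $k^{-\Omega}\Theta_k$ are thus summable, and this sequence tends to an orthogonal matrix $\Theta$. This determines $Y_k=k^{-1/2}\Theta_k^{-1}Z^{1/2}\hat Y_k$ to leading order.

The numbers $\log k$ tend to infinity in steps that tend to zero, so $k^\Omega$ converges only if $\Omega=0$. In that case $B=\frac12Z^{-1}$ is symmetric, which means $C\Sigma=\Sigma C$. Conversely, if $C\Sigma=\Sigma C$, then $B=C$ and $Z=\frac12C^{-1}$, so $\Omega=0$. Restoring $\lambda$, we arrive at the following result.

**Theorem 2.** *Assume $\sigma_r>\sigma_{r+1}$ and $C\succ0$. There is $\delta>0$, independent of $\lambda$, such that every run of (2) that reaches a value below $f_*+\delta$ satisfies*

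$$U_kY_k=A_r+O(1/k),\qquad k(f_k-f_*)\to\mathrm{tr}(CG),$$

$$\lambda k\,Y_k^TY_k=VGV^T+O\big(\sqrt{k^{-1}\log k}\big).$$

*For an orthogonal matrix $\Theta$ that depends on the run,*

$$\sqrt{\lambda k}\;Y_k=\Theta^Tk^{-\Omega}Z^{1/2}\Sigma V^T+o(1).$$

*The sequence $\sqrt k\,Y_k$ converges if and only if $C\Sigma=\Sigma C$.*

In particular, the distance between columns $i$ and $j$ of $\sqrt{\lambda k}\,Y_k$ tends to the number $d_{ij}$ in (4).

## 4 Global Convergence Analysis

We now remove the requirement that the run come close to the infimum. Assume that the positive singular values of $A$ are simple and that one of the following holds:

- **(a)** $A$ vanishes on $\ker L$.
- **(b)** $\ker L$ is spanned by a unit vector $e$ that is not orthogonal to any eigenspace of $A^TA$.

Condition (a) covers positive definite $L$, and also data centered on each component of a graph. For a connected graph, simplicity and (b) hold for almost every $A$. Either condition implies $C\succ0$, because $r<\operatorname{rank}A$.

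We first consider an arbitrary run whose factors all have rank $r$. The columns of $U_k$ lie in the range of $A$ for $k\ge1$. We work in this range, so that $A$ has full row rank $m>r$.

Let $E$ be the orthogonal projector onto $\ker L$, and put $A_c=A(I-E)$. Under (b), the vector $a=Ae$ has a nonzero component along every eigenvector of $AA^T$. It therefore lies in no proper invariant subspace of $AA^T$. The same is then true for $A_cA_c^T=AA^T-aa^T$, which must consequently have simple eigenvalues.

### 4.1 Accumulation Points

Write $P_k=(U_kU_k^T)^\dagger=\sum_{i=1}^rp_iq_iq_i^T$ with $p_i>0$ and orthonormal $q_i$, suppressing the index $k$. Our aim is to show that $P_k\to0$. Multiplying the first equation of (5) by $q_i^TU_k(U_k^TU_k)^{-1}$ gives

$$x_i:=X_k^Tq_i=EA^Tq_i+(I+p_iL)^{-1}A_c^Tq_i,\qquad R_k=\sum_ip_i\,x_i^TLx_i. \tag{13}$$

Take any subsequence along which $X_k\to X$, each $q_i$ converges, and each $p_i$ converges in $[0,\infty]$. Let $\mathcal S_0$ be spanned by the limits of those $q_i$ with $p_i\to0$, and let $\mathcal S_1$ be spanned by the other limits. Denote the corresponding projectors by $\Pi_0$ and $\Pi_1$.

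If $p_i$ has a finite positive limit, then $R_k\to0$ forces $A_c^Tq_i\to0$. Also, $(A-\tilde X_k)X_k^T=0$. Hence (6) and (13) give

$$X=\Pi_0A+\Pi_1AE,\qquad (A-X)X^T=0. \tag{14}$$

Suppose that $\mathcal S_1\ne0$. Let $q^{(k)}$ be unit vectors in the span of those $q_i$ with $p_i\not\to0$. After passing to a further subsequence, $q^{(k)}\to q\in\mathcal S_1$. By (13), the vectors $w_k=X_k^TP_kq^{(k)}$ satisfy

$$w_k=EA^TP_kq^{(k)}+L^\dagger A_c^Tq+o(1),\qquad (A-\tilde X_k)w_k=0. \tag{15}$$

*Case 1: $\Pi_1AE=0$.* By (14), $X=\Pi_0A$ and $\mathcal S_0$ is invariant under $AA^T$. Moreover, $q^T(A-X)=q^TA=q^TA_c\neq0$.

If $w_k$ has a bounded subsequence, then (15) yields $q^TA_cL^\dagger A_c^Tq=0$. This is impossible, since $A_c^Tq$ is a nonzero vector in the range of $L$. Otherwise (b) holds and $w_k/\|w_k\|$ accumulates at $\pm e$. Then $(A-X)e=0$, so $a\in\mathcal S_0$, which is also impossible. Hence Case 1 does not occur.

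*Case 2: $\Pi_1AE\ne0$.* Now (b) holds and $\Pi_1X=\Pi_1ae^T\ne0$. Thus $e$ lies in the row space of $X$, and (14) gives $Xe=a$. Hence $a\in\mathcal S_0+\mathcal S_1$ and

$$X=\Pi_0A_c+ae^T,\qquad A-X=(I-\Pi_0)A_c. \tag{16}$$

By (14), $\mathcal S_0$ is invariant under $A_cA_c^T$. We claim that $\dim\mathcal S_1=1$ and $\operatorname{rank}X=r$.

If $A$ is injective, the $r$th singular value of $\tilde X_k$ is at least $\sigma_n$. So $\operatorname{rank}X=r$, and (16) forces $\dim\mathcal S_0=r-1$.

If $A$ is not injective, then (b) puts $e$ outside the row space of $A$, so $A_c^T$ is injective. If $\dim\mathcal S_1\ge2$, we could choose $q^{(k)}$ with $a^TP_kq^{(k)}=0$. Then (15) and (16) would again give $q^TA_cL^\dagger A_c^Tq=0$, a contradiction. So $\dim\mathcal S_1=1$, and (16) gives $\operatorname{rank}X=r$. The claim follows.

Thus $\mathcal S_1=\mathrm{span}(q)$. We have $A_c^Tq\ne0$, for otherwise $\mathcal S_0+\mathcal S_1$ would be a proper invariant subspace of $A_cA_c^T$ containing $a$. The eigenvalue associated with $q$ therefore tends to infinity.

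Only two kinds of accumulation point remain.

1. $\mathcal S_1=0$ and $X=\Pi_0A$, where $\mathcal S_0$ is spanned by $r$ left singular vectors of $A$.
2. $X$ is given by (16), with $\dim\mathcal S_0=r-1$.

There are finitely many of each kind. Since $X_k$ is bounded and $X_{k+1}-X_k\to0$, the whole sequence $X_k$ converges.

Its limit determines the kind. Indeed, the second kind requires (b), and under (b) it is distinguished by $Xe=a$. The limit also determines the subspaces: $\mathcal S_0+\mathcal S_1$ is the range of $X$, and for the second kind $\mathcal S_0$ is the range of $X(I-E)$.

### 4.2 Excluding the Second Kind

Suppose the limit is of the second kind. Then along the whole sequence

$$P_k=p^{(k)}q^{(k)}q^{(k)T}+o(1),\qquad p^{(k)}\to\infty,\qquad q^{(k)}\to q,$$

where $(p^{(k)},q^{(k)})$ is the top eigenpair with a suitable sign. Also $\alpha_k=a^Tq^{(k)}\to a^Tq\ne0$. By (13),

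$$X_k^Tq^{(k)}=\alpha_ke+g_k/p^{(k)},\qquad g_k\to L^\dagger A_c^Tq .$$

This vector is annihilated by $A-\tilde X_k$, so

$$(A-\tilde X_k)e=-\frac{(A-\tilde X_k)g_k}{\alpha_kp^{(k)}}.$$

Consider $z_k=Y_ke$. By (5), $z_k=U_k^\dagger a$, and therefore $\|z_k\|^2=a^TP_ka\to\infty$. On the other hand, $z_{k+1}-z_k=U_{k+1}^\dagger(A-\tilde X_k)e$. Thus

$$\begin{aligned}
\|z_{k+1}\|^2-\|z_k\|^2&\le2z_{k+1}^T(z_{k+1}-z_k)=2a^TP_{k+1}(A-\tilde X_k)e\\
&=-2\,\frac{p^{(k+1)}}{p^{(k)}}\big(q^TA_cL^\dagger A_c^Tq+o(1)\big).
\end{aligned}$$

This is negative for all large $k$, a contradiction.

Hence $P_k\to0$, and the range of $U_k$ tends to the span of $r$ left singular vectors. In the coordinates of Section 3.2 for these vectors, $(F_k,S_k)\to(0,0)$.

### 4.3 Excluding Nondominant Singular Vectors

We use the center-stable manifold theorem [13, Theorem III.7] in the manner of [11]. Suppose that the derivative of a smooth local diffeomorphism at a fixed point has an eigenvalue of modulus greater than one. The theorem says that the points whose forward orbits stay in a sufficiently small neighborhood lie in a $C^1$ submanifold of positive codimension.

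By (8), the derivative of $(F,S)\mapsto(F_+,S_+)$ at the origin is block triangular. Its eigenvalues are $1$ and the ratios $\sigma_j^2/\sigma_i^2$, where $\sigma_i$ is selected and $\sigma_j$ is not. None of them is zero, and one exceeds $1$ unless the $r$ largest singular values are selected.

The map $U\mapsto(F,S,S^{1/2}M)$ is a diffeomorphism whose last component ranges over the orthogonal group. Hence a run with a nondominant limit eventually enters a fixed null set of matrices $U$.

It remains to pull this set back to $U_0$. One step multiplies the orthogonal component by an orthogonal matrix that depends only on $(F,S)$. So the rational map $U\mapsto U_+$ has invertible derivative when $(F,S)$ is small. It is therefore a submersion outside a proper algebraic set, and preimages of null sets are null. The same holds for the first step, which maps the original space $\mathbb R^{m\times r}$ into the matrices with columns in the range of $A$.

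Finally, the matrices $U$ for which $U$ or the resulting $Y$ has rank below $r$ lie in a proper algebraic set, in either space. So almost every run keeps full rank. A countable union of null sets is null, and the analysis is complete.

**Theorem 3.** *Let $r<\operatorname{rank}A$, let the positive singular values of $A$ be simple, and assume (a) or (b). For every $\lambda>0$ and Lebesgue-almost every $U_0$, the iteration (2) is uniquely defined, $f_k\to f_*$, and all conclusions of Theorem 2 hold.*

## 5 Nonnegative Factors

Let $A\ge0$ have no zero row or column, and let $L=D-W$ be a graph Laplacian. We consider two algorithms for GNMF. One is exact alternating minimization over $Y\ge0$ and $U\ge0$. The other applies the multiplicative rules of [2] in turn, from a positive start:

$$Y\leftarrow Y\odot\frac{U^TA+\lambda YW}{U^TUY+\lambda YD},\qquad U\leftarrow U\odot\frac{AY^T}{UYY^T}. \tag{17}$$

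Here $\odot$ and the fractions act entrywise. In this section, $(U_k,Y_k)$ is the pair after $k$ sweeps, each of which updates $Y$ first. No rescaling is performed between sweeps.

For the analysis only, divide the $i$th row of $Y_k$ by its norm $s_i$ and multiply the $i$th column of $U_k$ by $s_i$. Call the resulting pair $\theta_k$, and put $\varepsilon_i=\lambda s_i^2$. Both algorithms then act on $\theta_k$ as they would for the objective

$$\varphi_\varepsilon(U,Y)=\|A-UY\|^2+\sum_i\varepsilon_i\,y_iLy_i^T,$$

where $y_i$ is the $i$th row of $Y$.

A nonnegative pair $\theta_*=(U_*,Y_*)$, with nonzero columns $u_i^*$ and unit rows $y_i^*$, is called a *nondegenerate NMF solution* if it satisfies the usual strict optimality conditions up to scaling:

- The gradient of $\varphi_0$ vanishes at the positive entries and is positive at the zero entries.
- The Hessian $2\mathcal H$ of $\varphi_0$ in the positive entries is positive semidefinite, and its kernel consists of the scaling directions $\mathcal Nv=(-U_*\mathrm{diag}(v),\ \mathrm{diag}(v)Y_*)$, $v\in\mathbb R^r$.

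Assume that $\theta_k$ accumulates at such a point and that $c_i=y_i^*Ly_i^{*T}>0$ for all $i$. Put

$$X_*=U_*Y_*,\qquad\Gamma_{ij}=\langle u_i^*y_i^*,u_j^*y_j^*\rangle,\qquad w=\Gamma\mathbf 1>0,\qquad\omega=\mathbf 1^Tw=\|X_*\|^2 .$$

### 5.1 Reduction to Small Weights

On the positive entries, each half step of (17) has the form $d=-\mathcal D^{-1}g$. Here $2g$ is the gradient, and $\mathcal D$ is the diagonal matrix of denominators divided by the current entries. If $2\mathcal K$ is the Hessian for that factor, the objective drops by $d^T(2\mathcal D-\mathcal K)d$. We have $2\mathcal D-\mathcal K\succ0$. This follows from $D+W\succeq0$ and the Lee–Seung inequality $\mathrm{diag}((Kx)_i/x_i)\succeq K$, valid for symmetric entrywise nonnegative $K$ and $x>0$ [10]. So the objective values converge for both algorithms.

Along the subsequence $\theta_k\to\theta_*$, the weights $\varepsilon$ are bounded, because $c_i>0$. Suppose that they accumulate at some $\varepsilon\ne0$. The derivative of $\varphi_\varepsilon$ at $\theta_*$ in the direction $(0,Y_*)$ is $2\sum_i\varepsilon_ic_i>0$. An exact $Y$-step therefore gains a fixed positive amount near this point. So does the multiplicative step, which is continuous there because its denominators are positive. This contradicts the convergence of the objective. Hence $(\theta_k,\varepsilon)$ accumulates at $(\theta_*,0)$.

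### 5.2 Linearization

The diagonal blocks $\mathcal H_{YY}$ and $\mathcal H_{UU}$ are positive definite, since every nonzero scaling direction moves both factors. By this and the strict positivity of the gradient at the zero entries, one sweep of either algorithm extends to a smooth map near $(\theta_*,0)$.

To first order, a sweep multiplies each entry that vanishes at $\theta_*$ by a number in $[0,1)$. This number is $0$ for exact minimization. A perturbation $\xi$ of the positive entries is mapped to

$$\xi-\mathcal M^{-1}(\mathcal H\xi+g_\varepsilon),\qquad \mathcal M=\begin{bmatrix}\mathcal M_Y&0\\ \mathcal H_{UY}&\mathcal M_U\end{bmatrix}, \tag{18}$$

where the entries of $Y$ are listed first and $2g_\varepsilon$ is the gradient of the penalty at $\theta_*$. For exact minimization, $\mathcal M_Y=\mathcal H_{YY}$ and $\mathcal M_U=\mathcal H_{UU}$. For (17), these blocks are the matrices $\mathcal D$ at $(\theta_*,0)$. In both cases $\mathcal M+\mathcal M^T-\mathcal H\succ0$.

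We use the classical argument for semidefinite splittings [9]. With $d=\mathcal M^{-1}\mathcal H\xi$,

$$(\xi-d)^T\mathcal H(\xi-d)=\xi^T\mathcal H\xi-d^T(\mathcal M+\mathcal M^T-\mathcal H)d .$$

So $I-\mathcal M^{-1}\mathcal H$ is a strict contraction modulo scaling directions. The derivative $J$ of the normalized sweep with respect to $\theta$ is block triangular, and therefore has spectral radius below $1$.

Let $\rho_i=c_i\varepsilon_i$. From now on, let $\xi$ be the projection of $\theta-\theta_*$ onto the tangent space of the normalized pairs. Its linearized update has the form $\xi\mapsto J\xi+J'\rho$. Put $\eta=\xi-(I-J)^{-1}J'\rho$.

When $\eta=0$, the vector $\xi$ is supported on the positive entries, and the first-order displacement (18) is a pure scaling $\mathcal Nv$. Multiplying by $\mathcal N^T\mathcal M$ and using $\mathcal N^T\mathcal H=0$ gives

$$Kv=-\mathcal N^Tg_\varepsilon=-\rho,\qquad K:=\mathcal N^T\mathcal M\mathcal N .$$

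Since $\mathcal H\mathcal N=0$, the off-diagonal block of $\mathcal M$ contributes $-\Gamma$ to $K$. Each diagonal block contributes $\Gamma$ for exact minimization and $\mathrm{diag}(w)$ for (17). Thus $K=\Gamma$ or $K=2\,\mathrm{diag}(w)-\Gamma$. In both cases $K$ is symmetric, and

$$2K=\mathcal N^T(\mathcal M+\mathcal M^T-\mathcal H)\mathcal N\succ0,\qquad K\mathbf 1=w.$$

The last identity is the reason why the two algorithms have the same asymptotics. As $\rho_i$ is quadratic in the scale of row $i$, one sweep takes the form

$$\begin{aligned}
\eta^+&=J\eta+O(\|\eta\|^2+\|\rho\|^2),\\
\rho_i^+&=\rho_i\big(1-2(K^{-1}\rho)_i+O(\|\eta\|+\|\rho\|^2)\big).
\end{aligned} \tag{19}$$

### 5.3 The Limit

Let $t=\sum_i\rho_i$, and measure $\eta$ in a norm for which $J$ is a contraction. Fix a sufficiently large constant $\beta$. By (19), near the origin the function $t+\beta\|\eta\|^2$ drops in each sweep by at least a fixed multiple of $\|\rho\|^2+\|\eta\|^2$. Every run that comes close enough to the origin therefore converges to it, and Section 5.1 shows that our run does come that close.

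Since $t_{k+1}/t_k\to1$, (19) gives $\eta_k=O(t_k^2)$. With $\pi_k=\rho_k/t_k$, we obtain

$$1/t_{k+1}-1/t_k=2\pi_k^TK^{-1}\pi_k+O(t_k). \tag{20}$$

Hence $t_k$ has exact order $1/k$.

The recursion for $\rho$ is of Lotka–Volterra type, so we use the customary entropy function [8]. Put $\pi^*=w/\omega$ and $\Delta_k=\sum_i\pi_i^*\log(\pi_i^*/\pi_{k,i})\ge0$. Since $K^{-1}\pi^*=\mathbf 1/\omega$, (19) gives

$$\Delta_{k+1}-\Delta_k=-2t_k(\pi_k-\pi^*)^TK^{-1}(\pi_k-\pi^*)+O(t_k^2).$$

Thus $\Delta_k$ converges and $\sum_kt_k\|\pi_k-\pi^*\|^2<\infty$. Because $\sum_kt_k=\infty$, a subsequence of $\pi_k$ tends to $\pi^*$. So $\Delta_k\to0$ and $\pi_k\to\pi^*$.

By (20), $kt_k\to\omega/2$ and $k\rho_k\to w/2$. Finally, $\theta_k-\theta_*=O(1/k)$, and the entries that vanish at $\theta_*$ are $O(\|\eta_k\|)=O(k^{-2})$. So $\varphi_0(\theta_k)=\varphi_0(\theta_*)+O(k^{-2})$. We collect these facts.

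**Theorem 4.** *Run GNMF without rescaling, by exact alternating minimization or by (17). Suppose that the normalized iterates accumulate at a nondegenerate NMF solution $\theta_*$ with all $c_i>0$. Then $\theta_k=\theta_*+O(1/k)$, the rows $y_{k,i}$ of $Y_k$ satisfy*

$$\sqrt{2\lambda k}\;y_{k,i}\to\left(\frac{\langle u_i^*y_i^*,X_*\rangle}{y_i^*Ly_i^{*T}}\right)^{1/2}y_i^*,$$

*and*

$$f(U_k,Y_k)=\|A-X_*\|^2+\frac{\|X_*\|^2}{2k}+o(1/k).$$

*For each such $\theta_*$ and each $\lambda>0$, this occurs on a nonempty open set of positive starts.*

Given $\theta_*$, the coefficient of $1/k$ depends on neither the graph, nor $\lambda$, nor which of the two algorithms is used. The graph survives only in the relative lengths of the rows of $Y_k$. A final rescaling to unit columns of $U$ removes even that information in the limit.

## 6 Examples

**Separation of clusters.** Suppose that each cluster induces a connected subgraph whose effective resistances are at most $\kappa$. Suppose also that for any two samples $i,j$ in different clusters, some $y\in\mathrm{range}(V)$ has $|y_i-y_j|\ge1$ and $y^TLy\le\mu$. By (4), $d_{ij}^2\le\sigma_1^2\kappa/2$ within clusters and $d_{ij}^2\ge\sigma_r^2/(2\mu)$ between clusters. So if

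$$\kappa\mu<\sigma_r^2/\sigma_1^2,$$

then in every run covered by Theorem 2, all within-cluster distances in $Y_k$ are eventually smaller than all between-cluster distances.

**Four points.** Take $r=2$ and the samples $(2s,\,t,\,st/2)^T$ with $s,t=\pm1$. Join samples that differ only in $s$ with weight $1$, and samples that differ only in $t$ with weight $1/100$. The singular values are $4,2,1$, and condition (a) holds. We find

$$C=\mathrm{diag}(2,\,1/50),\qquad G=\mathrm{diag}(4,\,100).$$

The squared distances are as follows.

| Pair differs only in | SVD embedding $\Sigma V^T$ | Limit for $\sqrt{\lambda k}\,Y_k$ |
|---|---|---|
| $s$ (heavy edge) | 16 | 4 |
| $t$ (light edge) | 4 | 100 |

The SVD pairs the points along the light edges. For every $\lambda>0$ and almost every start, the iteration (2) eventually pairs them along the heavy edges, although its product tends to that same truncated SVD.

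**Nondegenerate solutions in every rank.** For $r\ge2$, let

$$U=Y^T=\begin{bmatrix}I\\ \mathbf 1^T\end{bmatrix},\qquad A=UY+\epsilon\begin{bmatrix}I+\mathbf 1\mathbf 1^T&-2\cdot\mathbf 1\\-2\cdot\mathbf 1^T&2\end{bmatrix}.$$

Then $(UY-A)Y^T$ equals $\epsilon$ at the zero entries of $U$ and vanishes elsewhere. The same holds for $Y$ by symmetry.

At $\epsilon=0$, the kernel of the Hessian consists of directions $(UM,-MY)$, and the zero pattern forces $M$ to be diagonal. These scaling directions remain in the kernel for all $\epsilon$. For small $\epsilon>0$, the matrix $A$ is therefore positive and the normalized pair is nondegenerate. By the implicit function theorem, such a solution persists for all nearby data. Its rows are nonconstant, so $c_i>0$ for every connected graph.

## 7 Conclusions

The absence of an optimal solution does not prevent graph-regularized factorization from having a definite outcome. For factors of arbitrary sign, under the assumptions of Theorem 3, almost every run selects the principal subspace and equips it with the resistance-type metric (3). The parameter $\lambda$ and the initial guess affect only the size and orientation of the limiting embedding. For nonnegative factors under the assumptions of Theorem 4, the outcome is an NMF whose features are weighted by their smoothness.

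The results are asymptotic, and we have not bounded the time needed to reach this regime. The nonnegative result does not cover degenerate limits or algorithms that rescale after every sweep. For disconnected graphs with uncentered data, only the local statement of Theorem 2 is proved.
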